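# The set of all rank estimators in robust regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank estimator minimizes a weighted sum of ordered residuals with nondecreasing weights, called scores. We fix the data and ask which fits are rank estimators for *some* scores. The set $\mathcal R$ of these fits also contains the convex M-estimators, however their loss was selected. With $n$ observations and $p$ regressors, $\mathcal R$ has a phase transition at $p=\log n$. For almost every design, the probability that it contains the true parameter is an explicit function of $n$ and $p$. For Gaussian designs with $p\le n^{1/11}$, we determine its distance from any asymptotically linear estimator. It follows that, as $p\to\infty$, the smallest squared error of an equivariant rank estimator with arbitrary data-driven scores is asymptotically
$$\frac1n\left(\frac{\min\{p,\log n\}}{I}+\frac{(p-\log n)_+}{I^*}\right).$$
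Here $I$ is the Fisher information of the errors, and $I^*\le I$ is the information available to a fixed monotone score function. The bound is attained without knowledge of the error density.

## 1 Introduction and statistical motivation

### 1.1 Rank estimators

In the model $y=X\beta^*+\varepsilon$, let $x_i^{\mathrm T}$ be the rows of $X\in\mathbb R^{n\times p}$. Let $r_i^\beta=y_i-x_i^{\mathrm T}\beta$ be the residuals and $r^\beta_{(1)}\le\dots\le r^\beta_{(n)}$ their ordered values. A *score vector* is a nonzero element of the cone
$$K=\Big\{\alpha\in\mathbb R^n:\ \alpha_1\le\dots\le\alpha_n,\ \sum_k\alpha_k=0\Big\}.$$
A *rank estimator* [2, 3] with scores $\alpha$ is a minimizer of
$$F_\alpha(\beta)=\sum_{k=1}^n\alpha_kr^\beta_{(k)}=\max_{\pi\in\mathcal S_n}\sum_{k=1}^n\alpha_kr^\beta_{\pi(k)},\tag{1}$$
where $\mathcal S_n$ is the set of permutations. This function is convex, piecewise linear and nonnegative, so a minimizer exists.

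### 1.2 The inverse question

Černý, Rada, Antoch and Hladík [1] treat $\alpha$ as a part of the input and minimize (1) in polynomial time. They view $F_\alpha$ as a cell-wise linear function on an arrangement of hyperplanes that does not depend on $\alpha$. In one of their examples a whole cell is optimal. We ask which parts of the arrangement can be made optimal by a choice of $\alpha$.

**Definition 1.1.** The *set of all rank estimators* is
$$\mathcal R=\mathcal R(X,y)=\bigcup_{\alpha\in K\setminus\{0\}}\operatorname{argmin}F_\alpha .$$

Any procedure that inspects the data, selects scores and minimizes (1) returns a point of $\mathcal R$. The position of $\mathcal R$ therefore limits all such procedures at once. The idea of studying the whole set of fits generated by a class of criteria goes back at least to Gilstein and Leamer [4].

### 1.3 Example: The price of monotone scores

Let the errors have density $f$ and distribution function $G$. Put $\psi=-f'/f$ and $\varphi_f=\psi\circ G^{-1}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,1)$, while $|\cdot|$ is the Euclidean norm. Logarithms are natural.

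Scores generated by a fixed function $\varphi$ with zero integral lead to the asymptotic variance factor $\|\varphi\|^2/\langle\varphi,\varphi_f\rangle^2$. Define
$$\mathcal M=\{\varphi\in L^2(0,1):\ \varphi\text{ nondecreasing},\ \langle\varphi,1\rangle=0,\ \langle\varphi,\varphi_f\rangle=1\},$$
$$I=\|\varphi_f\|^2,\qquad 1/I^*=\min_{\varphi\in\mathcal M}\|\varphi\|^2 .$$
The number $I^*$ is the antitonic information of Feng, Kao, Xu and Samworth [5, Theorem 2]. They show that $1/I^*$ is the best variance factor of a fixed convex loss, and they attain it with an estimated loss. We have $I^*=I$ exactly when $f$ is log-concave. For Cauchy errors, $I^*/I\approx0.878$. Tu, Wu, Zhang and Zhou [6] recover full efficiency by giving up monotonicity of the scores.

The lower bound of [5] concerns a loss that does not depend on the sample being fitted. The same holds for the optimality and impossibility results in [7, 8]. They leave open whether a convex criterion tailored to the sample can do better. We show that it can, by exactly $\log n$ coefficients' worth.

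### 1.4 Timetable

Section 2 describes $\mathcal R$ geometrically. The results are arranged as follows.

- **Section 3: A fixed design.** We find $\mathbb P(\beta^*\in\mathcal R)$ exactly. This is a short consequence of a theorem of Kabluchko, Vysotsky and Zaporozhets [9].
- **Section 4: A Gaussian design.** Below $p=\log n$, every estimator with the usual rate of convergence is itself a rank estimator. Above this threshold we compute the distance to $\mathcal R$.
- **Section 5: The best data-driven scores.** We prove the error bound from the abstract and give an algorithm attaining it.

## 2 Geometry of the set $\mathcal R$

### 2.1 Cells and partial sums

Let $\Pi(\beta)$ be the set of permutations with $r^\beta_{\pi(1)}\le\dots\le r^\beta_{\pi(n)}$. The cells of [1] are the full-dimensional sets of the form $\{\beta:\pi\in\Pi(\beta)\}$. Let $\bar x$ be the mean of the $x_i$ and put
$$S_k^\pi=\sum_{j>k}(x_{\pi(j)}-\bar x)\quad(1\le k<n),\qquad T_\alpha^\pi=\sum_{k=1}^n\alpha_kx_{\pi(k)}.$$
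The increments $d_k=\alpha_{k+1}-\alpha_k\ge0$ parametrize $K$, and summation by parts gives
$$T^\pi_\alpha=\sum_{k=1}^{n-1}d_kS_k^\pi.\tag{2}$$

**Lemma 2.1.**

(a) *A point $\beta$ minimizes $F_\alpha$ if and only if $0\in\operatorname{conv}\{T^\pi_\alpha:\pi\in\Pi(\beta)\}$.*

(b) *If $\pi\in\Pi(\beta)$ and $0\in\operatorname{conv}\{S^\pi_1,\dots,S^\pi_{n-1}\}$, then $\beta\in\mathcal R$. The converse holds when $\Pi(\beta)=\{\pi\}$.*

*Proof.* Near $\beta$, the maximum in (1) may be restricted to $\Pi(\beta)$. Hence the subdifferential of $F_\alpha$ at $\beta$ is the convex hull of the vectors $-T^\pi_\alpha$ with $\pi\in\Pi(\beta)$. This proves (a), and (b) follows from (2). ∎

The set $\mathcal R$ is closed, because the score vectors of unit length form a compact set. Also, $\mathcal R(X,y+Xv)=\mathcal R(X,y)+v$ for all $v\in\mathbb R^p$.

### 2.2 Convex M-estimators

**Lemma 2.2.** *Let $\rho:\mathbb R\to\mathbb R$ be convex and let $(\mu,\beta)$ minimize $\sum_i\rho(r_i^\beta-\mu)$. If the minimum exceeds $n\inf\rho$, then $\beta\in\mathcal R$.*

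*Proof.* There are $u_i\in\partial\rho(r_i^\beta-\mu)$ with $\sum_iu_i=0$ and $X^{\mathrm T}u=0$. The condition on the minimum gives $u\ne0$. Let $\alpha$ be the nondecreasing rearrangement of $u$. Since $u$ and $r^\beta$ are similarly ordered, every $\beta'$ satisfies
$$F_\alpha(\beta')\ge u^{\mathrm T}r^{\beta'}=u^{\mathrm T}r^\beta=F_\alpha(\beta).\qquad∎$$

Thus our lower bounds also cover regression quantiles, Huber's estimator with any estimated scale, and any learned convex loss fitted with an intercept.

## 3 A fixed design: The probability of an exact hit

**Assumption 1.** We have $n\ge p+2$. For each $\pi$, any $p$ of the vectors $S^\pi_1,\dots,S^\pi_{n-1}$ are linearly independent. The errors are exchangeable and almost surely distinct.

The condition on $X$ holds outside a set of Lebesgue measure zero.

**Lemma 3.1** ([9]). *Let $S_1,\dots,S_n$ be the partial sums of $n>p$ exchangeable random vectors in $\mathbb R^p$. Suppose that, almost surely, $S_n=0$ and any $p$ of $S_1,\dots,S_{n-1}$ are linearly independent. Then*
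$$\mathbb P(0\in\operatorname{conv}\{S_1,\dots,S_{n-1}\})=\frac2{n!}\big(c(n,p+2)+c(n,p+4)+\cdots\big),$$
*where $\sum_kc(n,k)t^k=t(t+1)\cdots(t+n-1)$.*

**Theorem 3.2.** *Let $\xi_j$ be independent Bernoulli variables with means $1/j$. Under Assumption 1,*
$$\mathbb P(\beta^*\in\mathcal R)=\mathbb P(\xi_3+\dots+\xi_n\ge p).$$

*Proof.* The permutation $\pi$ sorting $r^{\beta^*}=\varepsilon$ is unique and uniformly distributed. The $S_k^\pi$ are the partial sums of the exchangeable vectors $\bar x-x_{\pi(j)}$. A comparison of generating functions shows that $c(n,k)/n!=\mathbb P(\xi_1+\dots+\xi_n=k)$.

Put $N=\xi_3+\dots+\xi_n$. By Lemmas 2.1(b) and 3.1, the required probability is $2\,\mathbb P(1+\xi_2+N\in\{p+2,p+4,\dots\})$. Conditioning on the fair variable $\xi_2$ turns it into
$$\mathbb P(N\in\{p+1,p+3,\dots\})+\mathbb P(N\in\{p,p+2,\dots\}).\qquad∎$$

**Example 3.3.** For $p=1$ the probability is $1-2/n$. In general, the central limit theorem gives $\Phi\big((\log n-p)/\sqrt{\log n}\big)+o(1)$, where $\Phi$ is the standard normal distribution function. So the threshold $p=\log n$ depends neither on the design nor on the law of the errors.

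## 4 A Gaussian design: The distance to $\mathcal R$

### 4.1 Assumptions and the main result

The following assumptions are in force for the rest of the paper.

**Assumption 2.** The errors are i.i.d. with a fixed, positive, differentiable density $f$, and $\psi=-f'/f$ is Lipschitz with constant $L$.

**Assumption 3.** The $x_i$ are independent standard Gaussian vectors, independent of the errors. Moreover, $n\to\infty$ and $p=p(n)\le n^{1/11}$.

Assumption 2 covers normal, logistic, Student and Cauchy errors. We write "w.h.p." for "with probability tending to one".

A random vector $\widetilde\beta$ has *influence function* $\chi\in L^2(0,1)$ if
$$\sqrt n(\widetilde\beta-\beta^*)=\frac1{\sqrt n}\sum_i\chi(G(\varepsilon_i))\,x_i+o_P(\sqrt p),$$
where the remainder is measured in the Euclidean norm. Put $D(\chi)=\min_{\varphi\in\mathcal M}\|\varphi-\chi\|$.

**Theorem 4.1.**

(a) *Let $p\le(1-\delta)\log n$ for a fixed $\delta>0$. For every $M>0$, w.h.p. $\mathcal R$ contains the ball with center $\beta^*$ and radius $M\sqrt{(\log n)/n}$.*

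(b) *Let $p\to\infty$ and let $\widetilde\beta$ have influence function $\chi$. Then*
$$n\operatorname{dist}(\widetilde\beta,\mathcal R)^2=(p-\log n)_+\,D(\chi)^2+o_P(p).$$

In the range of (a), any estimator with error $O_P(\sqrt{p/n})$ is w.h.p. an exact minimizer of some $F_\alpha$, even if it was defined by a nonconvex criterion.

Taking $\chi=0$ in (b) gives the error of an oracle that knows $\beta^*$ and picks the best scores in hindsight:
$$n\min_{\beta\in\mathcal R}|\beta-\beta^*|^2=\frac{(p-\log n)_+}{I^*}+o_P(p).$$

### 4.2 Reduction to a linear problem

**Notation.** We may take $\beta^*=0$, and we write $b=\sqrt n\,\beta$. Relabel the observations so that $\varepsilon_1<\dots<\varepsilon_n$, and put $U_k=G(\varepsilon_k)$. The $x_k$ remain i.i.d. and independent of the errors.

We identify $\alpha\in\mathbb R^n$ with the function equal to $\alpha_k$ on $((k-1)/n,k/n]$, so that $\|\alpha\|^2=|\alpha|^2/n$. For $\chi\in L^2$, let $\chi_n$ be its orthogonal projection onto these step functions. Define
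$$W(\alpha)=\frac1{\sqrt n}\sum_k\alpha_kx_k .$$
In an $L^2$-orthonormal basis of the step functions, $W$ is a matrix with independent standard Gaussian entries.

If $\widetilde\beta$ has influence function $\chi$, then
$$\widetilde b=W(\chi_n)+o_P(\sqrt p).\tag{3}$$
Indeed, given the errors, the two linear expressions differ by a centered Gaussian vector whose coordinates have variance $n^{-1}\sum_k(\chi(U_k)-\chi_{n,k})^2$. This tends to zero in probability when $\chi$ is continuous on $[0,1]$. The general case follows by $L^2$-approximation.

**Consequences of Assumption 2.** Taylor's formula gives
$$f(t-v)\ge f(t)\exp\big(v\psi(t)-Lv^2/2\big).\tag{4}$$
Integration over $t$ yields $\int_0^1e^{v\varphi_f}\le e^{Lv^2/2}$ for all $v$. Thus $\varphi_f$ is sub-Gaussian with zero integral.

The function $J=f\circ G^{-1}$ satisfies $J(u)=\int_u^1\varphi_f$ and $J(0)=J(1)=0$. Jensen's inequality on an interval of length $t$, optimized over $v$, gives
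$$|J(u+t)-J(u)|\le t\sqrt{2L\log(e/t)}.\tag{5}$$
Every score vector satisfies $\langle\alpha,\varphi_f\rangle=\sum_kd_kJ(k/n)>0$. In particular, the closed convex set $\mathcal M$ is nonempty.

The next lemma is a form of Jurečková's asymptotic linearity [3]. It is uniform over *all* monotone scores, including those concentrated on the most extreme ranks. We prove it in Section 4.5.

**Lemma 4.2.** *Let $\eta=n^{-1/120}$. W.h.p., for all $|b|\le\sqrt p\log n$, all $\pi\in\Pi(b/\sqrt n)$ and all $\alpha\in K$,*
$$\Big|\frac{T_\alpha^\pi}{\sqrt n}-W(\alpha)+\langle\alpha,\varphi_f\rangle\,b\Big|\le\eta\sqrt p\,\|\alpha\|.\tag{6}$$

**Lemma 4.3.** *Let $n$ be large and let the conclusion of Lemma 4.2 hold. Suppose that $\alpha\in K\cap\mathcal M$, $\|\alpha\|\le\log n$ and $|W(\alpha)|\le\frac12\sqrt p\log n$. Then every minimizer $b/\sqrt n$ of $F_\alpha$ satisfies $|b-W(\alpha)|\le2\eta\sqrt p\,\|\alpha\|$.*

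*Proof.* Let $b$ lie on the sphere with center $W(\alpha)$ and radius $R=2\eta\sqrt p\|\alpha\|$, and let $\pi\in\Pi(b/\sqrt n)$. By (6),
$$-(b-W(\alpha))^{\mathrm T}T_\alpha^\pi/\sqrt n\ge R^2-R^2/2>0 .$$
Since $-T^\pi_\alpha$ is a subgradient, $F_\alpha$ is strictly larger at every further point of the ray from the center through $b$. So no minimizer lies outside the sphere. ∎

### 4.3 Solution of the linear problem

We use Gordon's comparison inequality and its converse for convex sets. Tikhomirov and Youssef [10] earlier applied Gordon's method to the question whether the convex hull of a random walk contains the origin.

**Lemma 4.4** ([11], [12, Theorem 3]). *Let $A,A'$ be nonempty compact subsets of Euclidean spaces. Let the matrix $\Gamma$ and the vectors $g,h$ have independent standard Gaussian entries. Put*
$$P=\min_{v\in A}\max_{\theta\in A'}\theta^{\mathrm T}\Gamma v,\qquad P'=\min_{v\in A}\max_{\theta\in A'}\big(|v|\,g^{\mathrm T}\theta+|\theta|\,h^{\mathrm T}v\big).$$
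*Then $\mathbb P(P<t)\le2\mathbb P(P'\le t)$. If both sets are convex, then also $\mathbb P(P>t)\le2\mathbb P(P'\ge t)$.*

From now on, $g$ is standard Gaussian in $\mathbb R^p$, so $|g|=\sqrt p+O_P(1)$. The step function $h$ is standard Gaussian with respect to $\langle\cdot,\cdot\rangle$. With $A'$ the unit ball and $h$ replaced by $-h$, the lemma compares
$$\min_{v\in A}|W(v)|\qquad\text{with}\qquad\min_{v\in A}\big(|g|\,\|v\|-\langle h,v\rangle\big)_+ .\tag{7}$$

**Where $\log n$ comes from.** Let $Z=\max\{\langle h,v\rangle:v\in K,\ \|v\|\le1\}$. The statistical dimension of the monotone cone in $\mathbb R^n$ is $\sum_{j\le n}1/j$ [13]. Removing the constant direction gives $\mathbb EZ^2=\sum_{j=2}^n1/j$. Since $Z$ is a 1-Lipschitz function of $h$, its variance is at most one. Hence
$$Z=\sqrt{\log n}+O_P(1).\tag{8}$$
W.h.p. $Z>0$, and the maximum is attained at a unit vector $v_*$.

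**Clipping.** We next show that all of this width comes from the extreme ranks. For $\alpha\in K$ and $\Lambda>0$, write $\alpha=c+e$ with $c=\max\{-\Lambda,\min\{\alpha,\Lambda\}\}$. Both parts are nondecreasing and $ce\ge0$ pointwise, so $\|c\|^2+\|e\|^2\le\|\alpha\|^2$. The support of $e$ has measure at most $\|\alpha\|^2/\Lambda^2$. By the Cauchy–Schwarz inequality, for fixed $q\in L^2$ and $B>0$,
$$\sup_n\ \sup_{\alpha\in K,\ \|\alpha\|\le B}|\langle e,q\rangle|\to0\qquad(\Lambda\to\infty).\tag{9}$$

Let $Y=\max_k|\langle h,\mathbf 1_{(k/n,1)}-(1-k/n)\rangle|$. This is the maximum modulus of a Brownian bridge on a grid, so $Y=O_P(1)$. Subtract from $c$ and $e$ their means, which cancel. The increments of $c$ sum to at most $2\Lambda$, and the centered $e$ belongs to $K$. Therefore
$$\langle h,\alpha\rangle\le Z\|e\|+2\Lambda Y.\tag{10}$$

Apply (10) to $\alpha=v_*$. For each fixed $\Lambda$ we get $\|e\|\ge1-o_P(1)$, and so $\|c\|=o_P(1)$. Together with (9), this proves
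$$\langle v_*,q\rangle=o_P(1)\qquad\text{for every fixed }q\in L^2.\tag{11}$$

**A convention.** When $p\to\infty$, it suffices to argue along subsequences on which $\min\{1,\sqrt{(\log n)/p}\}$ has a limit $\lambda$. Then $(p-\log n)_+=(1-\lambda^2)p+o(p)$.

**Lemma 4.5.** *Let $p\to\infty$, $\chi\in L^2$ and $D=D(\chi)$. Put*
$$K_B=\{\alpha\in K\cap\mathcal M:\|\alpha\|\le B\},\qquad m_B=\min_{\alpha\in K_B}|W(\alpha-\chi_n)|.$$
*For each $\zeta>0$ and each sufficiently large constant $B$, w.h.p.*
$$\big|m_B/\sqrt p-D\sqrt{1-\lambda^2}\big|\le\zeta .$$

*Proof.* The set $A=K_B-\chi_n$ is convex and compact. By Lemma 4.4, it is enough to bound the second minimum in (7), which we call $m'$.

*Upper bound.* Let $\varphi\in\mathcal M$ be nearest to $\chi$. Then $\varphi_n\in K$, and a multiple of $\varphi_n$ lies in $K_B$ when $B>\|\varphi\|$ and $n$ is large. We have
$$\inf_{s\ge0}\big(\sqrt{D^2+s^2}-\lambda s\big)=D\sqrt{1-\lambda^2}.\tag{12}$$
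Fix $s$ attaining the infimum up to $\zeta/2$, and let $B\ge\|\varphi\|+s+1$. Put
$$\alpha=\frac{\varphi_n+sv_*}{\langle\varphi_n+sv_*,\varphi_f\rangle}.$$
By (11), the denominator is $1+o_P(1)$ and $\|\alpha-\chi_n\|^2=D^2+s^2+o_P(1)$. In particular, $\alpha\in K_B$ w.h.p. By (8), $\langle h,\alpha-\chi_n\rangle\ge(\lambda s-o_P(1))\sqrt p$. Thus
$$m'/\sqrt p\le D\sqrt{1-\lambda^2}+\zeta/2+o_P(1).$$

*Lower bound.* We may assume $\lambda<1$. Clip $\alpha\in K_B$ at level $\Lambda$. By (9), as $\Lambda\to\infty$,
$$\langle c,1\rangle\to0,\qquad\langle c,\varphi_f\rangle\to1,\qquad\langle e,\chi\rangle\to0,$$
uniformly in $\alpha$ and $n$. Centering and rescaling $c$ shows that its distance from $\mathcal M$ tends to zero uniformly as well. Since $\langle c,e\rangle\ge0$,
$$\|\alpha-\chi\|^2\ge\|c-\chi\|^2+\|e\|^2-2\langle e,\chi\rangle .$$
We can therefore fix $\Lambda$ so that $\|\alpha-\chi\|\ge\sqrt{D^2+\|e\|^2}-\zeta/2$ on $K_B$. Now (8), (10) and (12) give
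$$\frac{m'}{\sqrt p}\ge\inf_{\alpha\in K_B}\big(\sqrt{D^2+\|e\|^2}-\lambda\|e\|\big)-\frac\zeta2-o_P(1)\ge D\sqrt{1-\lambda^2}-\frac\zeta2-o_P(1).\qquad∎$$

### 4.4 Proof of Theorem 4.1

*Part (a).* Put $\gamma=(1-\sqrt{1-\delta})/2$ and
$$A'=\{\alpha\in K:\ \|\alpha\|\le1,\ \langle\alpha,\varphi_f\rangle\le\gamma/(2M)\}.$$
By (11), $v_*\in A'$ w.h.p. Apply Lemma 4.4 to the transpose of $W$, with $A$ the unit sphere of $\mathbb R^p$. When $v_*\in A'$, the comparison value is at least $Z-|g|\ge2\gamma\sqrt{\log n}-O_P(1)$. So w.h.p. every unit vector $\theta$ admits $\alpha\in A'$ with $\theta^{\mathrm T}W(\alpha)\ge\gamma\sqrt{\log n}$.

Let $|b|\le M\sqrt{\log n}$ and $\pi\in\Pi(b/\sqrt n)$. For the same $\theta$ and $\alpha$, (6) yields
$$\theta^{\mathrm T}T^\pi_\alpha/\sqrt n\ge\tfrac12\gamma\sqrt{\log n}-\eta\sqrt p>0 .$$
By (2), for every $\theta$ some $k$ has $\theta^{\mathrm T}S^\pi_k>0$. Hence the origin cannot be separated from the points $S_k^\pi$, and Lemma 2.1(b) gives $b/\sqrt n\in\mathcal R$.

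*Part (b): Upper bound.* Let $\alpha\in K_B$ attain $m_B$. Then $|W(\alpha)|=O_P(\sqrt p)$. By Lemma 4.3, the set $\sqrt n\,\mathcal R$ has a point within $o(\sqrt p)$ of $W(\alpha)$. Using (3) and Lemma 4.5 with arbitrary $\zeta$, we obtain
$$\operatorname{dist}(\widetilde b,\sqrt n\,\mathcal R)\le\big(D\sqrt{1-\lambda^2}+o_P(1)\big)\sqrt p .$$

*Part (b): Lower bound.* We may assume $\lambda<1$. Let $b$ be a point of $\sqrt n\,\mathcal R$ nearest to $\widetilde b$. By the upper bound, w.h.p. $|b|\le M\sqrt p$ with $M=\|\chi\|+D+1$.

Take $\alpha\in K$ with $\|\alpha\|=1$ such that $b/\sqrt n$ minimizes $F_\alpha$, and put $a=\langle\alpha,\varphi_f\rangle$. Average (6) over the convex combination from Lemma 2.1(a). This gives
$$|W(\alpha)-ab|\le\eta\sqrt p.\tag{13}$$

Next apply the first inequality of Lemma 4.4 to (7), with $A$ the set of unit vectors of $K$. It shows that $\min_{v\in A}|W(v)|\ge(1-\lambda-o_P(1))\sqrt p$. Together with (13), this forces $a\ge(1-\lambda)/(2M)$ w.h.p.

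Consequently $\alpha/a\in K_B$ for every constant $B\ge2M/(1-\lambda)$, and $|b-W(\alpha/a)|\le B\eta\sqrt p$. Hence $|b-\widetilde b|\ge m_B-o_P(\sqrt p)$, and Lemma 4.5 finishes the proof. ∎

### 4.5 Linearity for all scores at once: Proof of Lemma 4.2

The symbol $\widetilde O$ hides a fixed power of $\log n$ and constants depending on $f$. Put $\ell=\ell_k=\min\{k,n-k\}$. We first prove the following claim.

*Claim. W.h.p., uniformly over $1\le k<n$, $|\beta|\le\sqrt{p/n}\,\log n$ and $\pi\in\Pi(\beta)$,*
$$\big|S_k^\pi-S_k^{\mathrm{id}}+nJ(k/n)\beta\big|=\widetilde O(n^{-1/110})\sqrt{p\ell_k}.\tag{14}$$

**Truncation.** Let $\kappa=\sqrt p+\log n$. Since $\mathbb P(|x_i|>\kappa)\le\exp(-\frac12\log^2n)$, we may condition on $\max_i|x_i|\le\kappa$. The $x_i$ are then still i.i.d. and centered. Their covariance is $\sigma^2$ times the identity, with $\sigma^2=1+O(1/n)$. For all $\beta$ under consideration,
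$$|x_i^{\mathrm T}\beta|\le\tau:=\kappa\sqrt{p/n}\,\log n=\widetilde O(p/\sqrt n).$$
Note that $n\tau^3\to0$.

**Local counts of the errors.** W.h.p. the following two properties hold.

- We have $\max_i|\psi(\varepsilon_i)|\le\log n$, by sub-Gaussianity.
- Every subinterval of $[0,1]$ of length $t$ contains $nt+\widetilde O(1+\sqrt{nt})$ of the $U_i$. This follows from Bernstein's inequality and a union bound over intervals whose endpoints are multiples of $1/n$.

The second property gives $U_k=k/n+\widetilde O(\sqrt\ell/n)$. By (5),
$$J(k/n)=\widetilde O(\ell/n),\qquad J(U_k)=J(k/n)+\widetilde O(\sqrt\ell/n).$$
The first property and Assumption 2 give $f(\varepsilon_k+s)=J(U_k)(1+\widetilde O(\tau))$ for $|s|\le2\tau$. For such $s$, integration yields
$$n\big(G(\varepsilon_k+s)-U_k\big)=nJ(k/n)s+\widetilde O(\tau\sqrt\ell+\tau^2\ell)=\widetilde O(\tau\ell).\tag{15}$$
Let $N(t)$ be the number of errors not exceeding $t$. The second property, (15) and $\tau^3\ell\le1$ imply
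$$N(\varepsilon_k+s)-k=nJ(k/n)s+\widetilde O(1+\sqrt{\tau\ell})\qquad(|s|\le2\tau).\tag{16}$$

**Extreme ranks: $\ell\le n^{1/5}$.** If $\varepsilon_{k+1}-\varepsilon_k\le2\tau$, then $U_{k+1}-U_k=\widetilde O(\tau\ell/n)$ by (15). A uniform spacing is at most $t$ with probability at most $nt$. So the probability that this bound on the spacing holds for some extreme $k$ is $\widetilde O(\tau n^{2/5})=\widetilde O(n^{-1/110})$.

Otherwise, no admissible $\beta$ moves a residual across any of these gaps, and $S_k^\pi=S_k^{\mathrm{id}}$. Moreover,
$$nJ(k/n)|\beta|=\widetilde O(\ell\sqrt{p/n})=\widetilde O(n^{-2/5})\sqrt{p\ell}.$$
This proves (14) for the extreme ranks.

**The remaining ranks: $\ell>n^{1/5}$.** Condition on errors satisfying (16). For $|s|\le\tau$, define
$$Q_k(s,\beta)=\sum_ix_i\Big(\mathbf 1[\varepsilon_i-x_i^{\mathrm T}\beta>\varepsilon_k+s]-\mathbf 1[\varepsilon_i>\varepsilon_k]\Big).$$
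Since the $x_i$ are identically distributed and centered, (16) gives
$$\mathbb EQ_k(s,\beta)=-\mathbb E\big[x_1\big(N(\varepsilon_k+s+x_1^{\mathrm T}\beta)-k\big)\big]=-\sigma^2nJ(k/n)\beta+\widetilde O\big(\kappa(1+\sqrt{\tau\ell})\big).$$

Only indices with $|\varepsilon_i-\varepsilon_k|\le2\tau$ contribute to $Q_k$. Their number is $\nu=\widetilde O(1+\tau\ell)$. For fixed $x_i$, the indicators are determined by $\nu$ affine functions of the $p+1$ variables $(s,\beta)$. They therefore form at most $(\nu+1)^{p+1}$ patterns.

For each pattern, attach independent random signs to the summands. The norm of the signed sum has mean at most $\kappa\sqrt\nu$. By the bounded differences inequality, it has sub-Gaussian tails on the same scale. Symmetrization and a maximum over the patterns give
$$\mathbb E\sup_{s,\beta}|Q_k-\mathbb EQ_k|=O(\kappa\sqrt{\nu p\log n}).$$
Changing one contributing $x_i$ changes this supremum by at most $2\kappa$. A second use of bounded differences shows that, with probability at least $1-n^{-2}$, the supremum is $\widetilde O(p(1+\sqrt{\tau\ell}))$. We take a union bound over $k$.

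Given $\pi\in\Pi(\beta)$, put $s=r^\beta_{(k)}-\varepsilon_k$. Then $|s|\le\tau$, because each residual has moved by at most $\tau$. Almost surely no hyperplane contains $p+2$ of the points $(x_i,\varepsilon_i)$, so at most $p+1$ residuals equal $r^\beta_{(k)}$. Hence $S^\pi_k-S_k^{\mathrm{id}}=Q_k(s,\beta)+O(p\kappa)$. The left side of (14) is therefore
$$\widetilde O\big(p\sqrt{\tau\ell}+p^{3/2}\big)=\widetilde O\big(pn^{-1/4}+pn^{-1/10}\big)\sqrt{p\ell}.$$
Since $p\le n^{1/11}$, the claim follows.

**Summation over the ranks.** Put $\ell_0=\ell_n=0$. Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_kd_k\sqrt{\ell_k}=\sum_{j=1}^n\alpha_j\big(\sqrt{\ell_{j-1}}-\sqrt{\ell_j}\big)\le\sqrt n\,\|\alpha\|\sqrt{2(1+\log n)} .$$
Multiply (14) by $d_k\ge0$, sum over $k$ and divide by $\sqrt n$. By (2) and the identity $\sum_kd_kJ(k/n)=\langle\alpha,\varphi_f\rangle$, we obtain (6) for large $n$. ∎

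## 5 The best data-driven scores

### 5.1 The optimal error

An estimator is *equivariant* if $\widehat\beta(X,y+Xv)=\widehat\beta(X,y)+v$ for all $v$. A statistic is *invariant* if this substitution leaves it unchanged. Equivariance excludes rules that steer the fit towards a preferred parameter value. We place no other restriction on how the scores or the loss are selected.

**Theorem 5.1.** *Let $p\to\infty$ and put*
$$E_{n,p}=\frac{\min\{p,\log n\}}I+\frac{(p-\log n)_+}{I^*}.$$

(a) *Every equivariant estimator with values in $\mathcal R$, even one that uses knowledge of $f$, satisfies*
$$n|\widehat\beta-\beta^*|^2\ge E_{n,p}-o_P(p).$$

(b) *Algorithm 1 is equivariant, takes values in $\mathcal R$, does not use $f$, and satisfies*
$$n|\widehat\beta-\beta^*|^2=E_{n,p}+o_P(p).$$

Thus the bound $1/I^*$ of [5] extends to arbitrary data-driven convex losses when $p/\log n\to\infty$. If $f$ is not log-concave and $p=O(\log n)$, data-driven scores beat it by a constant factor.

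### 5.2 The algorithm

The algorithm builds an efficient estimator and then looks for monotone scores that imitate it. Steps 2 and 3 use Beran's idea [14] of estimating the optimal scores from differences of rank statistics.

**Algorithm 1.** *Input:* $X,y$.

1. Compute a rank estimator $\beta^0$ with Wilcoxon scores $\alpha_k=k-(n+1)/2$.
2. Let $u$ be the first coordinate vector. Take $\pi\in\Pi(\beta^0)$ and $\pi'\in\Pi(\beta^0+\sqrt{p/n}\,u)$. Define the linear functional
$$\widehat a(\alpha)=u^{\mathrm T}(T^\pi_\alpha-T^{\pi'}_\alpha)/\sqrt{np}.$$
3. Put $m=\min\{p,\lfloor\log n\rfloor\}$. Let $V$ be the space of step functions with zero integral and jumps only at the points $\lfloor jn/m\rfloor/n$. Find $\widehat\varphi\in V$ such that $\langle\cdot,\widehat\varphi\rangle=\widehat a$ on $V$. Put
$$\widehat\chi=\widehat\varphi/\|\widehat\varphi\|^2,\qquad\widetilde\beta=\beta^0+T^\pi_{\widehat\chi}/n .$$
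4. Take $\widetilde\pi\in\Pi(\widetilde\beta)$. Let $\widehat\alpha$ solve the convex quadratic program
$$\min\Big\{\frac{|T^{\widetilde\pi}_\alpha|^2}{np}+\frac{\|\alpha\|^2}{\log n}:\ \alpha\in K,\ \widehat a(\alpha)=1\Big\}.\tag{17}$$
5. *Output* a minimizer $\widehat\beta$ of $F_{\widehat\alpha}$.

All ties are broken lexicographically. If step 3 is undefined, set $\widetilde\beta=\beta^0$. If (17) is infeasible, output $\beta^0$. The three permutations are invariant, so $\widetilde\beta$ and $\widehat\beta$ are equivariant. The work consists essentially of one quadratic program and two rank fits, for which the polynomial method of [1] is available.

**Lemma 5.2.** *If $p\to\infty$, then $\widetilde\beta$ has influence function $\chi=\varphi_f/I$.*

*Proof.* The Wilcoxon scores, rescaled to lie in $\mathcal M$, are deterministic and have bounded norm. Lemma 4.3 gives $|b^0|=O_P(\sqrt p)$. Apply (6) at the two points of step 2 and subtract. W.h.p.,
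$$|\widehat a(\alpha)-\langle\alpha,\varphi_f\rangle|\le2\eta\|\alpha\|\qquad(\alpha\in K).\tag{18}$$

A function $v\in V$ has total variation $O(m^{3/2}\|v\|)$. It is thus a difference of two elements of $K$ with norms $\widetilde O(\|v\|)$. So (6) and (18) hold on $V$ with $\widetilde O(\eta)$ in place of $\eta$.

Let $P_V$ be the orthogonal projection onto $V$. Then $\|\widehat\varphi-P_V\varphi_f\|=\widetilde O(\eta)$ w.h.p. Since $m\to\infty$, we have $P_V\varphi_f\to\varphi_f$, and so $\|\widehat\chi-\chi\|=o_P(1)$. By (6) on $V$,
$$\widetilde b=W(\widehat\chi)+(1-\langle\widehat\chi,\varphi_f\rangle)b^0+o_P(\sqrt p)=W(\widehat\chi)+o_P(\sqrt p).$$

Since $\dim V\le p$, the operator norm of $W$ on $V$ is $O_P(\sqrt p)$. Hence $W(\widehat\chi-P_V\chi)=o_P(\sqrt p)$. Finally, $P_V\chi-\chi_n$ is deterministic and tends to zero in $L^2$. Therefore $\widetilde b=W(\chi_n)+o_P(\sqrt p)$, which is equivalent to the assertion by the argument for (3). ∎

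### 5.3 Proof of Theorem 5.1

The following lemma takes the place of Hájek's convolution theorem [15] in growing dimension.

**Lemma 5.3.** *If $\theta=\theta(X,y)$ is invariant and $|\theta|\le1$, then $\sum_i\psi(\varepsilon_i)\,x_i^{\mathrm T}\theta=O_P(\sqrt n)$.*

*Proof.* Use the original labels of the observations and condition on $X$. For a fixed $s$, the map $\varepsilon\mapsto\varepsilon-sX\theta$ is a translation on each coset of the column space of $X$. It therefore preserves Lebesgue measure. By (4),
$$1=\int\prod_if(\varepsilon_i-sx_i^{\mathrm T}\theta)\,d\varepsilon\ \ge\ \mathbb E\Big[\exp\Big(s\sum_i\psi(\varepsilon_i)x_i^{\mathrm T}\theta-\frac{Ls^2}2|X\theta|^2\Big)\Bigm|X\Big].$$
The operator norm of $X$ is $O_P(\sqrt n)$. Take $s=\pm n^{-1/2}$ and apply Markov's inequality. ∎

*Part (a).* Let $\chi=\varphi_f/I$. Every $\varphi\in\mathcal M$ satisfies $\|\varphi-\chi\|^2=\|\varphi\|^2-1/I$. Hence
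$$D^2=D(\chi)^2=\frac1{I^*}-\frac1I,\qquad E_{n,p}=\frac pI+(p-\log n)_+D^2 .$$

For an equivariant $\widehat\beta$, the vector $\Delta=\sqrt n(\widehat\beta-\widetilde\beta)$ is invariant. Apply Lemma 5.3 to $\theta=\Delta/|\Delta|$, with $\theta=0$ if $\Delta=0$. Together with Lemma 5.2, it gives $\widetilde b^{\mathrm T}\Delta=o_P(\sqrt p)\,|\Delta|$. By (3), $|\widetilde b|^2=p/I+o_P(p)$. Expanding $|\widetilde b+\Delta|^2$, we get
$$n|\widehat\beta-\beta^*|^2=\frac pI+(1+o_P(1))|\Delta|^2+o_P(p).\tag{19}$$
If $\widehat\beta\in\mathcal R$, Theorem 4.1(b) gives $|\Delta|^2\ge(p-\log n)_+D^2-o_P(p)$. This proves (a).

*Part (b).* By (a) and (19), it remains to show that $|\Delta|\le(D\sqrt{1-\lambda^2}+o_P(1))\sqrt p$.

Take $\zeta$ and $B$ as in Lemma 4.5, and let $\alpha\in K_B$ attain $m_B$. By (18), $\widehat a(\alpha)=1+o_P(1)$, so $\alpha/\widehat a(\alpha)$ is w.h.p. feasible in (17). By (3) and (6), $|T_\alpha^{\widetilde\pi}|/\sqrt n=m_B+o_P(\sqrt p)$. As $\zeta$ is arbitrary, the optimal value of (17) is at most $D^2(1-\lambda^2)+o_P(1)$.

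In particular, $\|\widehat\alpha\|=O_P(\sqrt{\log n})$. By (18), $\langle\widehat\alpha,\varphi_f\rangle=1+o_P(1)$. Let $\alpha'=\widehat\alpha/\langle\widehat\alpha,\varphi_f\rangle$, which belongs to $K\cap\mathcal M$. Another use of (6) gives
$$|W(\alpha')-\widetilde b|\le|T^{\widetilde\pi}_{\alpha'}|/\sqrt n+\eta\sqrt p\,\|\alpha'\|\le\big(D\sqrt{1-\lambda^2}+o_P(1)\big)\sqrt p .$$
The output minimizes $F_{\alpha'}$, so Lemma 4.3 yields $|\sqrt n\,\widehat\beta-W(\alpha')|=o_P(\sqrt p)$. This is the required bound on $|\Delta|$. ∎

## 6 Concluding remarks and challenges

The cone of scores has $n-1$ free parameters, but the freedom to choose among them is worth only $\log n$ regression coefficients. Under the assumptions of Sections 4 and 5, the best value of $n|\widehat\beta-\beta^*|^2$ is as follows, up to $o_P(p)$.

| Choice of the scores | Best error |
|---|---|
| A score function fixed in advance | $p/I^*$ |
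| Any equivariant use of the data | $\min\{p,\log n\}/I+(p-\log n)_+/I^*$ |
| Use of the data and of $\beta^*$ | $(p-\log n)_+/I^*$ |

The gain in Lemma 4.5 comes from large weights on a vanishing fraction of extreme residuals. Algorithm 1 shows that the lower bound is sharp, and we make no claim about its robustness.

Two restrictions remain. Gaussian regressors are needed for Lemma 4.4, although Theorem 3.2 shows that the threshold itself is the same for almost every design. The condition $p\le n^{1/11}$ comes from the proof of Lemma 4.2. We leave open whether Theorems 4.1 and 5.1 hold for general designs and for all $p=o(n)$.
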